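# Dimension Reduction for $p$-Dirichlet Learning with Gaussian Kernel Density Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crook, Hurst, Schönlieb, Thorpe and Zygalakis proposed to label a point cloud by minimising a continuum $p$-Dirichlet energy weighted by a kernel density estimate. They asked for a scheme that finds the minimiser when the dimension $d$ is large. We give one for $n$ arbitrary points in the unit ball, Lipschitz labels and a Gaussian kernel of bandwidth $h$, provided that $p/d-1$ and $ph^2$ are bounded below by positive constants. The main step is a Johnson–Lindenstrauss theorem for the PDE: projecting the data to dimension $\varepsilon^{-C}\log n$, with $p/d$ and $ph^2$ held fixed, changes every predicted label by at most $\varepsilon$. This yields a deterministic algorithm whose running time is $n^{\varepsilon^{-C}}$ times a polynomial in the input length. Under the exponential time hypothesis, the exponent of any approximation scheme for this class of problems must grow like a power of $1/\varepsilon$. We also show that, for uniformly separated labelled points, the minimiser flattens to a constant away from them when $p/d\to1$.

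## 1 Introduction

Unlabelled examples are often plentiful when labelled ones are scarce, and semi-supervised learning uses the shape of the former to propagate the latter. One is given points $x_1,\dots,x_n\in\mathbb R^d$ and labels $y_1,\dots,y_N$ for the first $N$ of them. A standard method minimises a graph Dirichlet energy, or its $p$-th power analogue, among functions that agree with the labels [ZGL, EA]. For fixed $d$, for $p>d$ and for a suitable graph length scale, the minimisers converge as $n\to\infty$ to the solution of

$$\text{minimise }\int_\Omega|\nabla f|^p\rho^2\quad\text{subject to } f(x_i)=y_i,\ i=1,\dots,N, \tag{1.1}$$

where $\rho$ is the density of the data [ST].

Crook, Hurst, Schönlieb, Thorpe and Zygalakis [CHSTZ] turned this limit into an algorithm. They replace $\rho$ by a kernel density estimate and solve the Euler–Lagrange equation on a mesh. They proved consistency and demonstrated the method in the plane. A mesh has exponentially many nodes in $d$, and they left open how to find the minimiser for large $d$, possibly under further assumptions on the density. They also asked for methods that can handle large $p$.

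We study these questions for the Gaussian kernel on the unit ball. We assume Lipschitz labels, $p\ge(1+c)d$, and a bandwidth with $ph^2\ge c$. Nothing is assumed about the positions of the unlabelled points in the ball. We show that, once $d\gg\log n$, the predicted labels are approximately determined by the given labels, the two numbers $p/d$ and $ph^2$, and an entrywise approximation of the Gram matrix of the data. The PDE may therefore be solved in dimension $O(\log n)$, where a mesh has polynomial size. The result is a polynomial-time approximation scheme, uniform in $d$ and $p$. We complement it with a conditional lower bound of the same form.

The Johnson–Lindenstrauss lemma [JL] does not give this directly. It controls distances between data points, whereas (1.1) involves the whole ball. A small relative error in distances also changes $\rho^2$ by a factor exponential in $p$. Finally, the uniform convexity of the energy degenerates exponentially in $p$, so comparing energies says little about minimisers.

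We know of no earlier polynomial-time guarantee for (1.1) in growing dimension. Loisel [Lo] solves discretised $p$-Laplace problems in time polynomial in the size of the mesh. Neural network solvers are investigated in [AY]. The fast methods of [FCL, Li, St] solve the graph problem, which is tied to (1.1) only as $n\to\infty$ with $d$ fixed. Large data limits for $p=2$ in infinite dimensions are studied in [ZKT].

Our scheme is a version of tug-of-war with noise [PS], with a random step length as in [ALP]. Luiro and Parviainen [LP] obtained a convergence rate without assuming $\nabla u\ne0$, for a walk steered by the gradient of the solution. Bungert [B] bounds the distance between $p$-harmonic and $\infty$-harmonic functions by a power of $(d-1)/(p-1)$, a quantity that need not be small here. We use Jensen's perturbation to strict subsolutions [J], and the idea of Armstrong and Smart [AS] that maxima over balls turn solutions into subsolutions of a discrete scheme.

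The proof has three further ingredients.

1. The minimiser is stable under small uniform changes of $\frac1p\log\rho^2$, with constants independent of $d$ and $p$.
2. The maximum of a subsolution over $B(x,s)$ satisfies a *linear* differential inequality in $(x,s)$. This gives dimension-free barriers for the game.
3. A sup-convolution over the orthogonal group makes a barrier depend continuously on $|x|^2$ and the products $x\cdot x_j$ alone. Barriers in different dimensions can then be compared.

The results are stated in Section 2. Sections 3, 4 and 5 develop the three ingredients. Section 6 contains the algorithm and the lower bound, and Section 7 concludes.

## 2 Setting and Main Results

### 2.1 Notation

Throughout, $\Omega$ is the open unit ball of $\mathbb R^d$, $P$ is the nearest point projection onto $\bar\Omega$, and $B(x,s)$ is a closed ball. Integrals over $\Omega$ and the norms $\|\cdot\|_p$ refer to Lebesgue measure *normalised to have mass one*. We write $[f]_\beta$ for the Hölder seminorm on $\bar\Omega$.

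We fix an integer $\Lambda\ge2$ and put $\beta=1/(\Lambda+1)$. The constants $C,c>0$ may change from line to line and depend only on $\Lambda$.

### 2.2 Dirichlet Energies: Setup

An **instance** consists of integers $d,n\ge2$ and $1\le N\le n$, numbers $p>d$ and $h>0$, points $x_1,\dots,x_n\in\mathbb R^d$ and labels $y_1,\dots,y_N$. We write $\Gamma=\{x_1,\dots,x_N\}$. The **minimiser** $u$ of the instance is the solution of (1.1) in $W^{1,p}(\Omega)\subset C(\bar\Omega)$ with

$$\rho(x)=\frac1n\sum_{j=1}^nK_h(x-x_j),\qquad K_h(x)=(2\pi h^2)^{-d/2}e^{-|x|^2/2h^2}.$$

We use the following assumptions.

- **(A1)** $x_j\in\bar\Omega$ for all $j\le n$, and $y_i\in[0,1]$ for all $i\le N$.
- **(A2)** $|y_i-y_j|\le\Lambda|x_i-x_j|$ for all $i,j\le N$.
- **(A3)** $p\ge(1+1/\Lambda)d$.
- **(A4)** $\tau:=ph^2\ge1/\Lambda$.

Assumption (A4) covers the usual bandwidths in high dimension. For data of total variance $v$, the isotropic form of Scott's rule is $h^2=(v/d)\,n^{-2/(d+4)}$, which gives $ph^2\ge v/4$ whenever $n\le2^d$. Under (A4) the weight $\rho^2$ can still vary over $\Omega$ by a factor exponential in $p$. The limit $h\to0$ with $p$ fixed is excluded.

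### 2.3 Dimension Reduction and Complexity

**Theorem 2.1 (Dimension reduction).** *Consider two instances satisfying (A1)–(A4), with the same $n$, $N$ and labels. Denote the data of the second by primes, and assume*

$$p/d=p'/d',\qquad ph^2=p'h'^2 .$$

*Then their minimisers satisfy*

$$\max_{j\le n}|u(x_j)-u'(x_j')|\le C\,\Theta^{c},\qquad \Theta:=\max_{i,j}|x_i\cdot x_j-x_i'\cdot x_j'|+\frac{\log n}{\min(d,d')}.$$

In statements about algorithms, the points, the labels, $p$ and $h^2$ are rational, and $L$ is their total bit length.

**Theorem 2.2 (Approximation scheme).** *There is a deterministic algorithm which, given an instance satisfying (A1)–(A4) and $\varepsilon\in(0,\frac12]$, computes $u(x_1),\dots,u(x_n)$ with error at most $\varepsilon$ in time $L^{C}\,n^{\varepsilon^{-C}}$.*

**Theorem 2.3 (Lower bound).** *Consider the same task with $\Lambda=2$ and $N=2$.*

1. *Unless $\mathrm P=\mathrm{NP}$, no algorithm solves it in time polynomial in $L$ and $1/\varepsilon$.*
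2. *Under the exponential time hypothesis (ETH), no algorithm solves it in time $f(\varepsilon)\,L^{O(\varepsilon^{-1/200})}$, for any computable $f$.*

*The instances used in the proof have $ph^2=1$ and $p=\varepsilon^{-3}d$.*

Two further results explain the setting. The first shows that the model degenerates without (A3). It applies in particular to the choice $p=d+1$ suggested in [EA].

**Proposition 2.4 (Collapse as $p/d\to1$).** *Assume (A1), (A4) and $p>d$. Suppose that the labelled points have mutual distances at least $1/\Lambda$. With $\bar u=\int_\Omega u$,*

$$|u(x)-\bar u|\le \frac{C\,(1-d/p)^{1-1/p}}{\operatorname{dist}(x,\Gamma)}\qquad\text{for all }x\in\bar\Omega\setminus\Gamma .$$

The second shows that, for data of low intrinsic dimension, $u$ approximates its population version at the same bandwidth with a sample size independent of $d$.

**Proposition 2.5 (Sampling error).** *Let $x_1,\dots,x_n$ be independent samples of a probability measure $\mu$ on $\bar\Omega$. Suppose that $\mu(B(x,s))\ge\theta s^k$ for all $x\in\operatorname{supp}\mu$ and $s\in(0,1]$, where $\theta,k>0$. Assume (A1)–(A4), and let $u_\mu$ solve (1.1) with $\rho=K_h*\mu$. If $\varepsilon,\delta\in(0,\frac12]$ and $n\ge C_{\Lambda,\theta,k}\,\varepsilon^{-3k-6}\log\frac1{\varepsilon\delta}$, then $\|u-u_\mu\|_\infty\le\varepsilon$ with probability at least $1-\delta$.*

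## 3 Dimension-Free Estimates for Minimisers

From now on (A1)–(A4) are in force, except in Section 3.2. They imply $1-d/p\ge\beta$ and $p-2\ge\beta p$. The weight $\rho^2$ is a constant multiple of $e^{p\phi_0}$, where

$$\phi_0(x)=\frac2p\log\Big(\frac1n\sum_je^{-|x-x_j|^2/2h^2}\Big)\in[-4\Lambda,0].$$

For $|\phi|\le5\Lambda$, let $u_\phi$ solve (1.1) with $e^{p\phi}$ in place of $\rho^2$. The norms $\|e^\phi g\|_p$ and $\|g\|_p$ are equivalent, with a constant depending only on $\Lambda$.

### 3.1 Continuity and Stability

Let $Y$ be uniform on $\Omega$, and put $A_sf(x)=\mathbb Ef((1-s)x+sY)$ for $0<s\le1$. This is an average over a ball of radius $s$ contained in $\Omega$. Hence

$$\|A_sg\|_\infty\le s^{-d/p}\|g\|_p,\qquad|\partial_sA_sf|\le2A_s|\nabla f|,\qquad|\nabla A_sf|\le A_s|\nabla f|. \tag{3.1}$$

**Lemma 3.1 (Morrey's inequality).** *For $f\in W^{1,p}(\Omega)$ we have $\|f-A_sf\|_\infty\le Cs^\beta\|\nabla f\|_p$ and $[f]_\beta\le C\|\nabla f\|_p$.*

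*Proof.* Since $s^{-d/p}\le s^{\beta-1}$, the first bound follows by integrating (3.1) in $s$. Also $|A_sf(x)-A_sf(z)|\le s^{\beta-1}|x-z|\,\|\nabla f\|_p$. Take $s=|x-z|/2$. ∎

The minimiser $u_\phi$ exists and is unique by strict convexity, and $0\le u_\phi\le1$ by truncation. Comparison with a $\Lambda$-Lipschitz extension of the labels gives $\|\nabla u_\phi\|_p\le C$. Thus $[u_\phi]_\beta\le C$.

The next lemma allows the weight to change by a factor $e^{\delta p}$.

**Lemma 3.2 (Stability).** *If $|\phi|,|\psi|\le5\Lambda$ and $\|\phi-\psi\|_\infty\le\delta$, then $\|u_\phi-u_\psi\|_\infty\le C\delta^{1/3}$.*

*Proof.* We may assume $0<\delta\le\frac14$. Put $\kappa=\sqrt\delta$, $\alpha=p/(8\kappa)$ and

$$V=-\kappa^{-1}\log(1-\kappa u_\psi),\qquad U=\kappa^{-1}\log(1+\kappa u_\phi),\qquad\zeta=(V-U-2\kappa)_+ .$$

We have $0\le V-u_\psi\le\kappa$ and $0\le u_\phi-U\le\kappa$, so $\zeta=0$ on $\Gamma$. Let

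$$E_V=\int_{\{\zeta>0\}}e^{p\psi+\alpha\zeta}|\nabla V|^p,\qquad E_U=\int_{\{\zeta>0\}}e^{p\phi+\alpha\zeta}|\nabla U|^p .$$

Test the Euler–Lagrange equation of $u_\psi$ with $e^{(p-1)\kappa V}(e^{\alpha\zeta}-1)$. Since $\nabla u_\psi=e^{-\kappa V}\nabla V$, this gives

$$(p-1)\kappa\int e^{p\psi}(e^{\alpha\zeta}-1)|\nabla V|^p=\alpha\int_{\{\zeta>0\}}e^{p\psi+\alpha\zeta}\big(|\nabla V|^{p-2}\nabla V\cdot\nabla U-|\nabla V|^p\big).$$

By Hölder's inequality and the bound $\int e^{p\psi}|\nabla V|^p\le C^p$,

$$(p-1)\kappa\,(E_V-C^p)\le\alpha\big(e^\delta E_V^{1-1/p}E_U^{1/p}-E_V\big).$$

Testing the equation of $u_\phi$ with $e^{-(p-1)\kappa U}(e^{\alpha\zeta}-1)$ gives the same inequality with $E_U$ and $E_V$ exchanged. Therefore $E=\max(E_U,E_V)$ satisfies

$$(p-1)\kappa(E-C^p)\le2\delta\alpha E\le\tfrac12(p-1)\kappa E,$$

and so $E\le2C^p$.

It follows that $\|\nabla e^{\alpha\zeta/p}\|_p\le C\alpha/p$. Since $\zeta(x_1)=0$, Lemma 3.1 gives $e^{\alpha\zeta/p}\le1+C\alpha/p$, that is, $\zeta\le8\kappa\log(1+C/\kappa)$. Hence $u_\psi-u_\phi\le V-U\le2\kappa+\zeta\le C\delta^{1/3}$. Exchanging $\phi$ and $\psi$ finishes the proof. ∎

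*Proof of Proposition 2.5.* Let $s\le\frac12$, and take a maximal subset of $\operatorname{supp}\mu$ with mutual distances greater than $2s$. Its Voronoi cells partition $\operatorname{supp}\mu$ into sets of diameter at most $4s$ and mass at least $\theta s^k$. By Chernoff's bound, with probability at least $1-2\theta^{-1}s^{-k}\exp(-n\theta s^{k+2}/3)$, the empirical mass of every cell is within a factor $1\pm s$ of its true mass.

For fixed $x\in\bar\Omega$, the function $|x-\cdot|^2$ varies by at most $16s$ on a cell. On the above event, $\phi_0$ therefore differs from its analogue for $\mu$ by at most $Cs$. Apply Lemma 3.2 with $s=c\varepsilon^3$. ∎

### 3.2 Collapse at the Critical Ratio

*Proof of Proposition 2.4.* Put $\alpha=1-d/p$. There are at most $(1+2\Lambda)^d$ labelled points. The competitor $\sum_iy_i\big(1-(2\Lambda|x-x_i|)^{2\alpha}\big)_+$ gives, in polar coordinates,

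$$\|\nabla u\|_p^p\le C^pN(2\alpha)^p(2\Lambda)^{\alpha p}\frac d{\alpha p},\qquad\text{so}\qquad\|\nabla u\|_p\le C\alpha^{1-1/p}.$$

If $X,Y$ are independent and uniform on $\Omega$, then $(1-s)X+sY$ has normalised density at most $\max(s,1-s)^{-d}\le2^d$. Thus $\|A_sg\|_p\le2\|g\|_p$. Interpolation with (3.1) gives $\|A_sg\|_{2p}\le\sqrt{2/s}\,\|g\|_p$, and integration in $s$ yields

$$\Big\|f-\int f\Big\|_{2p}\le6\|\nabla f\|_p. \tag{3.2}$$

We now run Moser's iteration. Let $v=|u-\bar u|$, $\zeta=\operatorname{dist}(\cdot,\Gamma)$ and $a_k=\|\zeta^{k-2}v^k\|_p^{1/k}$ for $k\ge2$. Test the equation with $(\zeta v)^{(k-1)p}(u-\bar u)$ and use Hölder's inequality to obtain $\|(\zeta v)^{k-1}\nabla u\|_p\le Ca_k^k$. Applying (3.2) to $\zeta^{k-1}v^k$ then gives $a_{2k}^k\le Ck\,a_k^k$. Iterating over $k=2,4,8,\dots$, we find

$$\|\zeta v\|_\infty\le Ca_2=C\|v\|_{2p}\le C\|\nabla u\|_p. \qquad∎$$

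## 4 Dimension-Free Barriers

Let $\eta\in(0,\eta_0]$, where $\eta_0$ is small depending on $\Lambda$. Set

$$r=\eta^{10/\beta},\qquad t=r^9,\qquad\sigma=\eta^4t,\qquad\nu=\frac1{p-2}.$$

Note that $\nu d\le\nu p\le1/\beta$.

### 4.1 The Drift and the Game

We first smooth $\phi_0$. For a probability vector $\lambda\in\mathbb R^n$, put $\bar x_\lambda=\sum_j\lambda_jx_j$ and

$$J(x,\lambda)=-\frac1\tau\sum_j\lambda_j|x-x_j|^2-\frac2p\sum_j\lambda_j\log(n\lambda_j)-\eta^3|\bar x_\lambda|^2,\qquad\phi(x)=\max_\lambda J(x,\lambda).$$

Without the last term the maximum equals $\phi_0(x)$, by the Gibbs variational principle. Hence $\|\phi-\phi_0\|_\infty\le\eta^3$, and Lemma 3.2 gives $\|u_\phi-u\|_\infty\le C\eta$.

The maximiser $\lambda^*(x)$ is unique by strict concavity. So $\phi\in C^1$, and

$$b(x):=\nu p\,\nabla\phi(x)=a(x,\lambda^*(x)),\qquad\text{where } a(x,\lambda):=\frac{2\nu p}{\tau}(\bar x_\lambda-x).$$

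We have $|a(x,\lambda)|\le C$ on $\bar\Omega$. Evaluating $J$ at $(\lambda+\lambda^*)/2$ shows that $\phi(x)-J(x,\lambda)\ge\frac12\eta^3|\bar x_\lambda-\bar x_{\lambda^*}|^2$. Therefore

$$J(x,\lambda)\ge\phi(x)-\gamma\quad\Longrightarrow\quad|a(x,\lambda)-b(x)|\le C\sqrt{\gamma/\eta^3}. \tag{4.1}$$

Since $J$ and $a$ are $C$-Lipschitz in $x$, it follows that $|b(x)-b(z)|\le C\sqrt{|x-z|/\eta^3}$ on $\bar\Omega$.

For $f\in C(\bar\Omega)$, $x\in\bar\Omega$ and $s\ge0$, define

$$f^{[s]}(x)=\max_{\bar\Omega\cap B(x,s)}f,\qquad f^{[-s]}(x)=\min_{\bar\Omega\cap B(x,s)}f .$$

By convexity of $\Omega$, for all $s,s'\in\mathbb R$,

$$|f^{[s]}(x)-f^{[s']}(z)|\le2[f]_\beta\big(|x-z|+|s-s'|\big)^\beta. \tag{4.2}$$

Let $G\in\mathbb R^d$ and $G_0\in\mathbb R$ be independent standard Gaussians. For a vector $a\in\mathbb R^d$, one round of the game is the operator

$$T_af(x)=\mathbb E\,f^{[\sqrt{2t}\,G_0]}\big(P(x+ta+\sqrt{2\nu t}\,G)\big).$$

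It is monotone, commutes with adding constants, and satisfies $T_a(-f)=-T_af$.

**Proposition 4.1.** *There are functions $W^\pm$ with $\|W^\pm-u\|_\infty\le C\eta$ and $[W^\pm]_\beta\le C$ such that*

$$T_aW^-(x)\ge W^-(x)+\sigma,\qquad T_aW^+(x)\le W^+(x)-\sigma$$

*whenever $x\in\bar\Omega$, $\operatorname{dist}(x,\Gamma)\ge2r$ and $|a-b(x)|\le\eta^3$.*

### 4.2 Construction of the Barriers

Where $\nabla\psi\ne0$, write $e=\nabla\psi/|\nabla\psi|$ and $\mathcal L\psi=e\cdot D^2\psi\,e+\nu\Delta\psi+b\cdot\nabla\psi$. We say that a $C^2$ function $\psi$ *touches* $w$ at $z\in\bar\Omega\setminus\Gamma$ if:

- $w\le\psi$ near $z$ in $\bar\Omega$, with equality at $z$; and
- either $z\in\Omega$, or $z\cdot\nabla\psi(z)\ge0$.

**Lemma 4.2.** *There is a function $w$ with $\|w-u\|_\infty\le C\eta$ and $[w]_\beta\le C$ such that, whenever $\psi$ touches $w$ at $z$,*

$$\nabla\psi(z)\ne0\qquad\text{and}\qquad\mathcal L\psi(z)\ge c\eta^2\big(\eta+|\nabla\psi(z)|\big).$$

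*Proof.* Following [J], let $v$ minimise $\int e^{p\phi}\big(\frac1p|\nabla f|^p+\eta^{p-1}f\big)$ subject to the labels. Subtract the equations of $v$ and $u_\phi$ and test with $v-u_\phi$. The standard monotonicity inequality for the $p$-Laplacian gives

$$2^{2-p}\int e^{p\phi}|\nabla(v-u_\phi)|^p\le\eta^{p-1}\int e^{p\phi}|v-u_\phi| .$$

By Lemma 3.1, $\|\nabla(v-u_\phi)\|_p\le C\eta$. Hence $\|v-u\|_\infty\le C\eta$ and $[v]_\beta\le C$.

Let $\chi$ touch $v$ at $z$. Put $\mathcal A\chi=\operatorname{div}(e^{p\phi}|\nabla\chi|^{p-2}\nabla\chi)$, which is continuous because $p>2$. We claim that

$$\mathcal A\chi(z)\ge\eta^{p-1}e^{p\phi(z)}. \tag{4.3}$$

This is the usual passage from weak to viscosity solutions [JLM], which we include because of the boundary. By adding $|\cdot-z|^4$ to $\chi$, we may assume that the touching is strict.

Suppose first that $z\in\Omega$ or $z\cdot\nabla\chi(z)>0$, and that (4.3) fails. For small $s>0$, the function $\zeta=(v-\chi+s)_+$, taken near $z$ and extended by zero, is a non-zero admissible test function. Integrating by parts, with a non-negative boundary term, gives

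$$\int e^{p\phi}|\nabla\chi|^{p-2}\nabla\chi\cdot\nabla\zeta>-\eta^{p-1}\int e^{p\phi}\zeta=\int e^{p\phi}|\nabla v|^{p-2}\nabla v\cdot\nabla\zeta .$$

This contradicts the monotonicity of $q\mapsto|q|^{p-2}q$.

Now suppose that $z\in\partial\Omega$ and $z\cdot\nabla\chi(z)=0$. Put $\chi_s=\chi+s(|\cdot|^2-1)$. The maximum points of $v-\chi_s$ over a small closed neighbourhood of $z$ in $\bar\Omega$ tend to $z$ as $s\downarrow0$. Since $\chi_s=\chi$ on $\partial\Omega$, each of them either lies in $\Omega$ or equals $z$, where $z\cdot\nabla\chi_s=2s>0$. The first case applies there, and (4.3) follows as $s\downarrow0$.

By (4.3), at $z$ we have $\nabla\chi\ne0$ and $(p-2)|\nabla\chi|^{p-2}\mathcal L\chi\ge\eta^{p-1}$. So $\mathcal L\chi>0$, and if $|\nabla\chi|\le\eta/3$ then $\mathcal L\chi\ge\eta\,3^{p-2}/(p-2)\ge\eta$.

Finally put $w=(e^{\eta v}-1)/\eta$. If $\psi$ touches $w$ at $z$, then $\chi=\eta^{-1}\log(1+\eta\psi)$ touches $v$ there. Since $\frac12\le e^{\eta v}\le2$, at $z$ we obtain

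$$\mathcal L\psi\ge\tfrac12\big(\mathcal L\chi+\eta|\nabla\chi|^2\big)\ge c\eta^2(\eta+|\nabla\psi|). \qquad∎$$

**Lemma 4.3.** *Let $x_0\in\bar\Omega$ satisfy $\operatorname{dist}(x_0,\Gamma)\ge2r$, and let $|a-b(x_0)|\le\eta^3$. On*

$$Q=\{(x,s)\in\mathbb R^d\times\mathbb R:\ |x-x_0|<r^2/16,\ |s-r|<r/2\}$$

*define $M(x,s)=\max_{\bar\Omega\cap B(x,s)}w$. Then $M$ is continuous and, in the viscosity sense,*

$$\partial_s^2M+\nu\Delta_xM+a\cdot\nabla_xM\ge c\eta^3\quad\text{in }Q .$$

Note that $x$ may lie outside $\Omega$, and that no boundary condition appears.

*Proof.* On $Q$ we have $|x|^2<1+s^2$. In particular $\bar\Omega\cap B(x,s)$ has non-empty interior, so $M$ is continuous.

Let $\Psi$ be smooth, with $M\le\Psi$ near $(\hat x,\hat s)\in Q$ and equality at that point. Choose $\hat z=\hat x+\hat se\in\bar\Omega$, with $|e|\le1$, such that $w(\hat z)=M(\hat x,\hat s)$. Then $(\hat x,\hat s)$ is a local minimum of $\Psi$ on the cone $\{|x-\hat z|\le s\}$. Hence, at this point,

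$$\nabla_x\Psi=\alpha e,\qquad\partial_s\Psi=\alpha,$$

for some $\alpha\ge0$, with $\alpha=0$ if $|e|<1$. Define

$$\psi(z)=\Psi\big(\hat x+z-\hat z-\ell(z)e,\ \hat s+\ell(z)\big),\qquad\ell(z)=\frac{e\cdot(z-\hat z)}{1+\nu}.$$

The point $z$ differs from the first argument by $(\hat s+\ell(z))e$. So $w\le\psi$ near $\hat z$, with equality at $\hat z$. Also $\nabla\psi(\hat z)=\alpha e$. If $\hat z\in\partial\Omega$ and $|e|=1$, then $2\hat s\,\hat z\cdot e=1+\hat s^2-|\hat x|^2>0$. Finally $|\hat z-x_0|<2r$, so $\hat z\notin\Gamma$.

Thus $\psi$ touches $w$ at $\hat z$. Lemma 4.2 gives $\alpha>0$, and therefore $|e|=1$.

The function $\theta\mapsto\Psi(\hat x-\theta e,\hat s+\theta)$ has a local minimum at $0$. Writing subscripts for directional derivatives, we get $2\Psi_{es}\le\Psi_{ee}+\Psi_{ss}$. Consequently

$$(1+\nu)\psi_{ee}=\frac{\nu^2\Psi_{ee}+2\nu\Psi_{es}+\Psi_{ss}}{1+\nu}\le\nu\Psi_{ee}+\Psi_{ss}.$$

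In directions orthogonal to $e$, the second derivatives of $\psi$ and $\Psi$ agree. Since $|a-b(\hat z)|\le2\eta^3$, we conclude that

$$\Psi_{ss}+\nu\Delta_x\Psi+a\cdot\nabla_x\Psi\ge\mathcal L\psi(\hat z)-2\eta^3\alpha\ge c\eta^2(\eta+\alpha)-2\eta^3\alpha\ge c\eta^3. \qquad∎$$

*Proof of Proposition 4.1.* Put $W^-=w^{[r]}$. The two bounds follow from Lemma 4.2 and (4.2). Fix $x_0$ and $a$ as in Lemma 4.3. We first note that

$$M(x,s)\le(W^-)^{[s-r]}(Px)\qquad\text{on }Q. \tag{4.4}$$

Indeed, any $z\in\bar\Omega\cap B(x,s)$ satisfies $|z-Px|\le s$. If $s\ge r$, then $z$ is within $r$ of some point of $\bar\Omega\cap B(Px,s-r)$. If $s<r$, then $z$ is within $r$ of every point of $B(Px,r-s)$.

Let $Z$ be the diffusion with generator $\partial_s^2+\nu\Delta_x+a\cdot\nabla_x$ started at $(x_0,r)$. Let $\vartheta$ be its exit time from the concentric cylinder of half the size of $Q$. Since $\nu d\le C$ and $|a|\le C$, Doob's inequality gives $\mathbb E\sup_{t'\le t}|Z_{t'}-Z_0|^4\le Ct^2$. Hence

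$$\mathbb P(\vartheta\le t)\le Ct^2r^{-8}=Crt .$$

A continuous viscosity subsolution of a linear elliptic equation with constant coefficients is a distributional subsolution [I]. So we may mollify $M$, apply Itô's formula and pass to the limit, obtaining

$$\mathbb EM(Z_{t\wedge\vartheta})\ge W^-(x_0)+c\eta^3\,\mathbb E(t\wedge\vartheta).$$

The vector $Z_t$ has the law of $(x_0+ta+\sqrt{2\nu t}\,G,\ r+\sqrt{2t}\,G_0)$. Using (4.4) on the event $\{\vartheta>t\}$ and boundedness on its complement,

$$T_aW^-(x_0)\ge W^-(x_0)+c\eta^3t-Crt\ge W^-(x_0)+\sigma .$$

For $W^+$, apply this construction to the labels $1-y_i$ and subtract the result from $1$. ∎

## 5 Comparison Across Dimensions

Define the *profile* of $x\in\mathbb R^d$ by

$$\pi(x)=(|x|^2,\,x\cdot x_1,\dots,x\cdot x_n).$$

Define $\pi'$ in the same way for the second instance, and put $D(x,x')=\|\pi(x)-\pi'(x')\|_\infty$.

### 5.1 Matching Profiles

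The first lemma splits a point into a structured part and an almost orthogonal part, in the spirit of the weak regularity lemma [FK].

**Lemma 5.1.** *Let $q_1,\dots,q_m\in\bar\Omega$ and $q_1',\dots,q_m'\in\bar\Omega'$ satisfy $|q_i\cdot q_j-q_i'\cdot q_j'|\le\gamma$ for all $i,j$, and suppose that $\log(2m)\le\gamma d'$. For every $x\in\bar\Omega$ there is $x'\in\bar\Omega'$ with*

$$\big||x|^2-|x'|^2\big|\le6\gamma^{1/4},\qquad\max_j|x\cdot q_j-x'\cdot q_j'|\le6\gamma^{1/4}.$$

*Proof.* We may assume $\theta:=\gamma^{1/4}\le1$. Let $z=\sum_j\alpha_jq_j$, with $\sum_j|\alpha_j|\le1/\theta$, be the projection of $x$ onto $\theta^{-1}\operatorname{conv}\{\pm q_j\}$. Then $|z|\le|x|$, and the variational inequality for the projection gives

$$|(x-z)\cdot q_j|\le\theta\,(x-z)\cdot z\le\theta .$$

The point $z'=\sum_j\alpha_jq_j'$ satisfies $|z'\cdot q_j'-z\cdot q_j|\le\theta^3$ and $\big||z'|^2-|z|^2\big|\le\theta^2$.

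A random choice of signs gives a unit vector $\omega\in\{\pm d'^{-1/2}\}^{d'}$ with $\max_j|\omega\cdot q_j'|\le\sqrt{2\log(2m)/d'}\le\sqrt2\,\theta^2$. Then $|\omega\cdot z'|\le\sqrt2\,\theta$. So $z'+(|x|^2-|z|^2)^{1/2}\omega$ satisfies both estimates with right-hand side $4\theta$. Projecting this point onto $\bar\Omega'$ moves it by at most $2\theta$ and does not worsen the first estimate. ∎

Two points with nearly equal profiles may be far apart. We therefore need a barrier that is continuous with respect to the profile.

**Lemma 5.2.** *There is a function $V\ge W^-$ with $[V]_\beta\le C$ such that:*

1. *$V\le y_i+C\eta$ on $\bar\Omega\cap B(x_i,4r)$ for each $i\le N$;*
2. *$T_aV(x)\ge V(x)+\sigma$ if $\operatorname{dist}(x,\Gamma)\ge3r$ and $|a-b(x)|\le\eta^3/2$;*
3. *$|V(x)-V(z)|\le Cr^{-2}\|\pi(x)-\pi(z)\|_\infty^{\beta/4}$ for all $x,z\in\bar\Omega$.*

*Proof.* For an orthogonal matrix $O$ put $\|O\|_X=\max_j|Ox_j-x_j|$, and define

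$$V(x)=\max_{O}\big[W^-(Ox)-r^{-2}\|O\|_X\big].$$

Clearly $V\ge W^-$ and $[V]_\beta\le C$. The oscillation of $W^-$ is at most $2$, so a maximising $O$ has $\|O\|_X\le2r^2$. This gives (1).

For (2), let $O$ be a maximiser at $x$ and let $\lambda=\lambda^*(x)$. Then $\operatorname{dist}(Ox,\Gamma)\ge2r$, and

$$|J(Ox,\cdot)-J(x,\cdot)|\le Cr^2,\qquad|Ob(x)-a(Ox,\lambda)|\le Cr^2 .$$

By (4.1), $|Oa-b(Ox)|\le\eta^3/2+Cr\eta^{-3/2}\le\eta^3$. The ball and the law of $G$ are invariant under $O$. Hence Proposition 4.1 gives

$$T_aV(x)\ge T_{Oa}W^-(Ox)-r^{-2}\|O\|_X\ge V(x)+\sigma .$$

For (3), note that $\big|\|O'O\|_X-\|O'\|_X\big|\le\|O\|_X$. Therefore $|V(Ox)-V(x)|\le r^{-2}\|O\|_X$ for every $O$. Let $\gamma=\|\pi(x)-\pi(z)\|_\infty$, which we may assume is at most $1$. Choose $\tilde z$ with $|\tilde z|=|x|$ and $|\tilde z-z|\le\sqrt\gamma$. Then $|(x-\tilde z)\cdot x_j|\le2\sqrt\gamma$ for all $j$.

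If $|x-\tilde z|\le\gamma^{1/4}$, Hölder continuity suffices. Otherwise let $O$ be the reflection in $(x-\tilde z)^\perp$. It maps $x$ to $\tilde z$, and

$$\|O\|_X=2\max_j\frac{|(x-\tilde z)\cdot x_j|}{|x-\tilde z|}\le4\gamma^{1/4}.$$

Together with $|V(\tilde z)-V(z)|\le C\gamma^{\beta/2}$, this proves (3). ∎

### 5.2 Proof of Theorem 2.1

Put $\eta=\Theta^{1/C_1}$, where $C_1$ is a large constant depending on $\Lambda$. We may assume $\eta\le\eta_0$, since otherwise the bound is trivial. Let $V$ be given by Lemma 5.2 for the first instance, and let $W$ be the upper barrier $W^+$ for the second.

Put $\gamma_0=6(3\Theta)^{1/4}$. We have $\log(2n+2)\le3\Theta\min(d,d')$. So, by Lemma 5.1, every point of either ball has a partner in the other ball with $D\le\gamma_0$. Let

$$m=\max\{V(x)-W(x'):\ x\in\bar\Omega,\ x'\in\bar\Omega',\ D(x,x')\le\gamma_0\}.$$

*Step 1.* We claim that for all $z\in\bar\Omega$, $z'\in\bar\Omega'$ and $s\in\mathbb R$,

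$$V^{[s]}(z)-W^{[s]}(z')\le m+Cr^{-2}\gamma^{\beta/16},\qquad\gamma:=D(z,z')+\gamma_0 . \tag{5.1}$$

For $s=0$, choose $\tilde z$ with $D(\tilde z,z')\le\gamma_0$. Then $\|\pi(z)-\pi(\tilde z)\|_\infty\le\gamma$, and Lemma 5.2(3) gives (5.1) with the better exponent $\beta/4$.

For $s>0$, let $\xi$ maximise $V$ on $\bar\Omega\cap B(z,s)$. Apply Lemma 5.1 to $\xi$ and the families $(x_1,\dots,x_n,z)$ and $(x_1',\dots,x_n',z')$. We obtain $\xi'\in\bar\Omega'$ with

$$D(\xi,\xi')\le6\gamma^{1/4},\qquad|\xi'-z'|\le s+C\gamma^{1/8}.$$

The case $s=0$ gives $V(\xi)\le W(\xi')+m+Cr^{-2}\gamma^{\beta/16}$. By (4.2), $W(\xi')\le W^{[s]}(z')+C\gamma^{\beta/8}$. This proves (5.1) for $s>0$.

For $s<0$, start from a minimiser $\xi'$ of $W$ on $\bar\Omega'\cap B(z',|s|)$ and apply Lemma 5.1 in the other direction. The resulting $\xi$ satisfies $V^{[s]}(z)\le V(\xi)+C\gamma^{\beta/8}$, and we conclude as before.

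*Step 2.* Let $(x,x')$ attain $m$. We show that one of the two points is within $3r$ of a labelled point. Suppose not.

Let $\lambda$ maximise $J'(x',\cdot)$, and put $a=a(x,\lambda)$ and $a'=b'(x')$. The entropy terms in $J$ and $J'$ have size at most $2\Theta$, and $\tau=\tau'$. Hence $|J(x,\cdot)-J'(x',\cdot)|\le C\gamma_0$. If $C_1$ is large, (4.1) gives $|a-b(x)|\le\eta^3/2$.

Both $\nu p$ and $\nu'p'$ equal $1+O(\Theta)$. The points $x+ta$ and $x'+ta'$ are thus convex combinations of $(x,\bar x_\lambda)$ and $(x',\bar x'_\lambda)$ whose coefficients differ by $O(\Theta)$. It follows that $D(x+ta,x'+ta')\le C\gamma_0$.

Let $X=x+ta+\sqrt{2\nu t}\,G$, and define $X'$ likewise. We have $\mathbb E\max_j|G\cdot x_j|\le\sqrt{2\log 2n}$ and $\operatorname{Var}|G|^2=2d$. Therefore

$$\mathbb E\,\big\|\pi(X)-\pi(x+ta)-(2t\nu d,0,\dots,0)\big\|_\infty\le C\sqrt\Theta ,$$

and the same holds with primes. Since $d/p=d'/p'$, we have $|\nu d-\nu'd'|\le C\Theta$. Thus $\mathbb ED(X,X')\le C\gamma_0$.

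The formula $Pz=z/\max(1,|z|)$ shows that $D(PX,P'X')\le2D(X,X')$. Use the same $G_0$ in both games. Then (5.1) and Jensen's inequality give

$$m+2\sigma\le T_aV(x)-T'_{a'}W(x')\le m+Cr^{-2}\gamma_0^{\beta/16}.$$

Since $r$ and $\sigma$ are fixed powers of $\eta$, this is false when $C_1$ is large.

*Step 3.* For each $i$ we have $\big||x-x_i|^2-|x'-x_i'|^2\big|\le4\gamma_0\le r^2$, again for $C_1$ large. By Step 2, there is $i\le N$ such that $|x-x_i|\le4r$ and $|x'-x_i'|\le4r$. Then $V(x)\le y_i+C\eta$ and $W(x')\ge y_i-C\eta$, so $m\le C\eta$.

Finally, $D(x_j,x_j')\le\gamma_0$ for every $j$. Hence

$$u(x_j)-u'(x_j')\le V(x_j)-W(x_j')+C\eta\le C\eta .$$

Exchanging the two instances completes the proof. ∎

## 6 Computational Complexity

### 6.1 The Algorithm

**Proposition 6.1.** *Under (A1)–(A4), the values $u(x_j)$ can be computed with error at most $\varepsilon\in(0,\frac12]$ in time $L^C\varepsilon^{-Cd}$.*

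*Proof.* Take a rational $\eta$ comparable to a small multiple of $\varepsilon$. Let $\gamma=\eta^{C_2}$, where the integer $C_2$ is chosen below.

*The grid.* Let $\mathcal G=\bar\Omega\cap(\gamma/\lceil\sqrt d\,\rceil)\mathbb Z^d$. Rounding each coordinate towards zero defines a map $R:\bar\Omega\to\mathcal G$ with $|Rx-x|\le\gamma$. The unit ball has Lebesgue volume at most $(C/\sqrt d)^d$, so $|\mathcal G|\le(C/\gamma)^d$.

*The noise.* Obtain $\hat G$ from $G$ by rounding each coordinate towards zero to $\gamma\mathbb Z$, and replacing the result by $0$ if its norm exceeds $\sqrt d/\gamma$. Then $\mathbb E|G-\hat G|\le2\gamma\sqrt d$, and $\hat G$ takes at most $(C/\gamma^2)^d$ values. Define $\hat G_0$ in the same way in dimension one.

*The drift.* For each $x\in\mathcal G$, compute $\lambda$ with $J(x,\lambda)\ge\phi(x)-r$. This is a concave maximisation over the simplex and takes polynomial time. By (4.1), the vector $a_x=a(x,\lambda)$ satisfies $|a_x-b(x)|\le\eta^3$.

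*The operator.* For $x\in\mathcal G$ define

$$\hat Tf(x)=\mathbb E\,f_{\mathcal G}^{[\sqrt{2t}\,\hat G_0]}\big(RP(x+ta_x+\sqrt{2\nu t}\,\hat G)\big),$$

where the subscript means that maxima and minima are taken over grid points. If $z\in\mathcal G$, every point of $\bar\Omega\cap B(z,s)$ is within $2\gamma$ of $\mathcal G\cap B(z,s)$. To see this, move the point by $\gamma$ towards $z$, stopping at $z$ if it is reached, and round. With (4.2) and $\nu d\le C$, we obtain

$$|\hat TW^\pm(x)-T_{a_x}W^\pm(x)|\le C\gamma^\beta\le\sigma/2 \tag{6.1}$$

for a suitable $C_2$. Further errors of size $\gamma$ in positions and radii, or in the total variation of the law of $(\hat G,\hat G_0)$, change only the constant $C$. So $\hat T$ can be set up in rational arithmetic, as a monotone operator that commutes with adding constants.

*The iteration.* Let $v_0=0$. If $\operatorname{dist}(x,\Gamma)<2r$, let $v_{k+1}(x)$ be the label of a nearest labelled point. Otherwise let $v_{k+1}(x)=\hat Tv_k(x)$.

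At nodes of the first kind, $|v_{k+1}-W^\pm|\le C_3\eta$. At the other nodes, Proposition 4.1 and (6.1) give $\hat TW^-\ge W^-+\sigma/2$ and $\hat TW^+\le W^+-\sigma/2$. By induction,

$$W^--m_k\le v_k\le W^++m_k\quad\text{on }\mathcal G,\qquad m_k=\max(C_3\eta,\ 2-k\sigma/2).$$

After $k=\lceil4/\sigma\rceil$ steps, $|v_k(Rx_j)-u(x_j)|\le C\eta\le\varepsilon$. The total cost is $L^C\gamma^{-Cd}$. ∎

It matters that $\gamma$ does not depend on $d$. A mesh size polynomial in $1/d$ would not give polynomial time in dimension $\log n$.

*Proof of Theorem 2.2.* We use the deterministic Johnson–Lindenstrauss lemma [EIO]. Given $m$ vectors and $\gamma\in(0,\frac12)$, it computes in time polynomial in the input and $1/\gamma$ a linear map $\Pi$ into dimension $O(\gamma^{-2}\log m)$ such that $(1-\gamma)|v|\le|\Pi v|\le|v|$ for each given vector $v$.

Let $\gamma=\varepsilon^{C_4}$ and $d'=\lceil C\gamma^{-2}\log n\rceil$. If $d\le d'$, apply Proposition 6.1 directly. Otherwise apply the lemma to the vectors $x_j$ and $x_i-x_j$, pad with zeros to dimension $d'$, and put

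$$x_j'=\Pi x_j,\qquad p'=pd'/d,\qquad h'^2=h^2d/d' .$$

Both instances satisfy (A1)–(A4) with $2\Lambda$ in place of $\Lambda$, and $\Theta\le C\gamma$ by polarisation. For $C_4$ large, Theorem 2.1 gives $|u(x_j)-u'(x_j')|\le\varepsilon/2$. Apply Proposition 6.1 to the new instance with accuracy $\varepsilon/2$. In both cases the cost is at most $L^C\varepsilon^{-Cd'}$, which is of the form $L^Cn^{\varepsilon^{-C}}$. ∎

### 6.2 The Lower Bound

We reduce from Multicoloured Clique. The input is a graph whose vertex set $\mathcal V$ is divided into $k$ classes, and the question is whether some clique meets every class. This problem is NP-hard. Under ETH it cannot be solved in time $f(k)|\mathcal V|^{o(k)}$ for any computable $f$ [CHKX; Cy, Chapter 14]. We may assume that $k$ is large and that every two classes are joined by an edge.

Number the pairs of classes $l=1,\dots,m$, where $m=\binom k2$. Let $V_l\subset\mathbb R^{\mathcal V}$ be the set of indicator vectors of edges between the $l$-th pair, so that $|v|^2=2$ for $v\in V_l$. Put

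$$S=\max\{|v_1+\dots+v_m|^2:\ v_l\in V_l\}\le2m^2 .$$

The coordinates of $v_1+\dots+v_m$ are non-negative integers that sum to $k-1$ on each class. Hence the integer $S$ is at most $k(k-1)^2$, with equality exactly when the required clique exists.

Set

$$\ell=m^{-3},\qquad w=m^{-9},\qquad\theta=m^{-16},\qquad\kappa=2\theta^2w^2\ell=2m^{-53},\qquad s_l=\ell+lw .$$

Write points of $\mathbb R^d=\mathbb R\times\mathbb R^{\mathcal V}$ as $(s,z)$. The data are:

- $x_1=(0,0)$ with label $0$, and $x_2=(\frac12,0)$ with label $1$;
- the unlabelled points $x_3=(\frac14,0)$, $(s_0,0)$ and $(s_{m+1},0)$;
- the unlabelled points $(s_l,\theta v)$, for $1\le l\le m$ and $v\in V_l$.

Take $p=m^{162}d$ and $h^2=1/p$. Then (A1)–(A4) hold with $\Lambda=2$.

Let $g(x)=\exp(\min_j|x-x_j|^2)$, and let $\mathsf d$ be the path metric on $\bar\Omega$ with length element $g\,|dx|$. Let $L_1,L_2\in[\frac14,\frac13]$ be the $g$-lengths of the segments $[x_1,x_3]$ and $[x_3,x_2]$.

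**Lemma 6.2.** *We have*

$$\mathsf d(x_1,x_3)\le L_1-\kappa S+C\kappa m^{-1/2},\qquad\mathsf d(x_1,x_2)\ge L_1+L_2-\kappa S-C\kappa m^{-1/2}.$$

*Proof.* Let $I_l=[s_l-w/2,s_l+w/2)$ for $1\le l\le m$. Suppose $|z|=O(\theta)$. Then the second component contributes $O(\theta^2)$ to the squared distance from $(s,z)$ to any data point. Exclude the set of $s$ within $O(\theta^2/w)$ of an endpoint of some $I_l$. For the remaining $s$, a nearest data point has first coordinate $s_l$ if $s\in I_l$, and lies on the axis if $s$ belongs to no $I_l$. For these $s$,

$$\log g(s,z)-\log g(s,0)=|z|^2-2\theta\sum_l\mathbf 1_{I_l}(s)\max_{v\in V_l}z\cdot v .$$

On the excluded set both sides are $O(\theta^2)$. On each $I_l$ we have $g(s,0)=1+O(w^2)$. Note that $m\theta^4/w+mw^3\theta^2=O(\kappa/m)$. So, for any measurable $z(\cdot)$ with $\sup|z|=O(\theta)$,

$$\int_0^{1/2}\big[g(s,z(s))-g(s,0)\big]ds=-2\theta\sum_l\int_{I_l}\max_{v\in V_l}z(s)\cdot v\,ds+\mathcal R+O(\kappa/m), \tag{6.2}$$

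where $0\le\mathcal R\le C\sup|z|^2$.

*Upper bound.* Let $\Sigma=v_1+\dots+v_m$ attain $S$, and put $z^*=2\theta w\ell\,\Sigma$. Then $|z^*|^2\le4\kappa/m$. Let $z(s)$ rise linearly from $0$ to $z^*$ on $[0,\ell]$, equal $z^*$ on $[\ell,2\ell]$, return linearly to $0$ at $s=\frac14$, and vanish afterwards.

Since $g=1+O(\ell^2)$ on the first piece, the slope of this graph adds at most $|z^*|^2/(2\ell)+C|z^*|^2=\kappa S+O(\kappa/m)$ to its $g$-length. All the $I_l$ lie in $[\ell,2\ell]$, so the first term on the right of (6.2) is at most $-2\theta w\,z^*\cdot\Sigma=-2\kappa S$. This proves the first inequality.

*Lower bound.* Take a path from $x_1$ to $x_2$ of $g$-length at most $L_1+L_2$. Write its Euclidean length as $\frac12+E$, so that $0\le E\le\frac16$. Let $z(s)$ be its second component when the first component first equals $s$. Since $g\ge1$, its $g$-length is at least

$$\tfrac12+E+\int_0^{1/2}\big(g(s,z(s))-1\big)ds=E+\int_0^{1/2}g(s,z(s))\,ds .$$

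The part of the path between the levels $s$ and $s'$ has Euclidean length at most $|s-s'|+E$. Hence

$$|z(s)-z(s')|^2\le2|s-s'|E+E^2,$$

and in particular $\sup|z|^2\le2E$. We always have $\log g(s,z)\ge\log g(s,0)-3\theta|z|$, so the bound on the $g$-length forces $E\le C\theta\sup|z|$. Thus $E\le C\theta^2$ and $\sup|z|\le C\theta$, and (6.2) applies.

We also obtain $|z(\ell)|\le\sqrt{2\ell E}+\sqrt{wE}$, and $|z(s)-z(\ell)|\le C\sqrt{mwE}$ on each $I_l$. Since $\sum_l\max_{v\in V_l}z(\ell)\cdot v\le|z(\ell)|\sqrt S$,

$$2\theta\sum_l\int_{I_l}\max_{v\in V_l}z(s)\cdot v\,ds\le2\sqrt{\kappa E}\,\big(\sqrt S+Cm^{-3/2}\big)\le E+\kappa\big(S+Cm^{-1/2}\big).$$

With (6.2), this proves the second inequality. ∎

*Proof of Theorem 2.3.* Since $\tau=1$, we have $n^{-2/p}/g\le e^{\phi_0}\le1/g$. Comparing $u$ with the competitor $\mathsf d(x_1,\cdot)/\mathsf d(x_1,x_2)$ gives

$$\|\nabla u/g\|_p\le n^{2/p}/\mathsf d(x_1,x_2).$$

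Let $\alpha=\kappa^6$. Lemma 3.1 gives $\|u-A_\alpha u\|_\infty\le C\kappa^2$. The function $\log g$ is $4$-Lipschitz and $n\le5+d^2$, so (3.1) gives

$$|\nabla A_\alpha u|\le\frac{e^{8\alpha}\alpha^{-d/p}n^{2/p}}{\mathsf d(x_1,x_2)}\,g\le\frac{1+C\kappa^2}{\mathsf d(x_1,x_2)}\,g .$$

Integrating along paths, we obtain

$$1-\frac{L_2}{\mathsf d(x_1,x_2)}-C\kappa^2\le u(x_3)\le\frac{\mathsf d(x_1,x_3)}{\mathsf d(x_1,x_2)}+C\kappa^2 .$$

By Lemma 6.2,

$$u(x_3)=F(S)+O(\kappa m^{-1/2}),\qquad F(S)=\frac{L_1-\kappa S}{L_1+L_2-\kappa S}.$$

We have $F(S)-F(S+1)\ge\kappa/2$. The numbers $L_1$ and $L_2$ can be computed to accuracy $\kappa^2$ by quadrature, in time polynomial in $m$. So, for large $k$, knowing $u(x_3)$ with error $\varepsilon=m^{-54}$ determines $S$, and hence whether the clique exists.

The input length $L$ is polynomial in $|\mathcal V|$, and $1/\varepsilon\le k^{108}$. An algorithm as in (1) would solve Multicoloured Clique in polynomial time. An algorithm as in (2) would solve it in time $\tilde f(k)|\mathcal V|^{O(k^{0.54})}$, contradicting ETH. ∎

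## 7 Conclusions and Future Work

Under (A1)–(A4), the continuum $p$-Dirichlet problem with a Gaussian kernel density estimate on the ball can be solved to any fixed accuracy in polynomial time, whatever the dimension and however large $p$ is. Under ETH, the degree of the polynomial must depend on the accuracy through a power of $1/\varepsilon$.

Our exponents are large, and we do not claim that the scheme of Section 6.1 is practical. Theorem 2.1 does not depend on that scheme, so any solver can be used after projecting the data and rescaling $p$ and $h$.

Several questions remain open. We have not determined the best exponent in Theorem 2.1, or whether the lower bound persists when $p/d$ stays bounded. The proof uses the rotational symmetry of $\Omega$ and does not cover the cube. It also does not treat $ph^2\to0$.

## References

[ALP] A. Attouchi, H. Luiro and M. Parviainen. Gradient and Lipschitz estimates for tug-of-war type games. arXiv:1904.05147.

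[AS] S. N. Armstrong and C. K. Smart. An easy proof of Jensen's theorem on the uniqueness of infinity harmonic functions. *Calc. Var. Partial Differential Equations* 37, 2010.

[AY] T. S. Au Yeung, K. C. Cheung, H. Potgieter, S. J. Ruuth and S. See. Deep-learning solvers and surrogates for infinity and $p$-Laplace problems. arXiv:2609.30809.

[B] L. Bungert. The convergence rate of $p$-harmonic to infinity-harmonic functions. arXiv:2302.08462.

[CHKX] J. Chen, X. Huang, I. A. Kanj and G. Xia. Strong computational lower bounds via parameterized complexity. *J. Comput. System Sci.* 72, 2006.

[CHSTZ] O. M. Crook, T. Hurst, C.-B. Schönlieb, M. Thorpe and K. C. Zygalakis. PDE-inspired algorithms for semi-supervised learning on point clouds. arXiv:1909.10221.

[Cy] M. Cygan et al. *Parameterized Algorithms*. Springer, 2015.

[EA] A. El Alaoui, X. Cheng, A. Ramdas, M. J. Wainwright and M. I. Jordan. Asymptotic behavior of $\ell_p$-based Laplacian regularization in semi-supervised learning. *COLT*, 2016.

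[EIO] L. Engebretsen, P. Indyk and R. O'Donnell. Derandomized dimensionality reduction with applications. *SODA*, 2002.

[FCL] M. Flores, J. Calder and G. Lerman. Analysis and algorithms for $\ell_p$-based semi-supervised learning on graphs. arXiv:1901.05031.

[FK] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica* 19, 1999.

[I] H. Ishii. On the equivalence of two notions of weak solutions, viscosity solutions and distribution solutions. *Funkcial. Ekvac.* 38, 1995.

[J] R. Jensen. Uniqueness of Lipschitz extensions: minimizing the sup norm of the gradient. *Arch. Rational Mech. Anal.* 123, 1993.

[JL] W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* 26, 1984.

[JLM] P. Juutinen, P. Lindqvist and J. J. Manfredi. On the equivalence of viscosity solutions and weak solutions for a quasi-linear equation. *SIAM J. Math. Anal.* 33, 2001.

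[Li] O. E. Livne. A near-linear-time solver for graph $p$-Laplacian semi-supervised learning via continuation in $p$. arXiv:2607.03503.

[Lo] S. Loisel. Efficient algorithms for solving the $p$-Laplacian in polynomial time. arXiv:2007.15044.

[LP] H. Luiro and M. Parviainen. Gradient walk and $p$-harmonic functions. arXiv:1605.05564.

[PS] Y. Peres and S. Sheffield. Tug-of-war with noise: a game-theoretic view of the $p$-Laplacian. *Duke Math. J.* 145, 2008.

[ST] D. Slepčev and M. Thorpe. Analysis of $p$-Laplacian regularization in semi-supervised learning. *SIAM J. Math. Anal.* 51, 2019.

[St] J. Storn. The dual IRLS scheme for (hyper-)graph $p$-Laplacians and $\ell^p$ regression with large exponents. arXiv:2603.26061.

[ZGL] X. Zhu, Z. Ghahramani and J. Lafferty. Semi-supervised learning using Gaussian fields and harmonic functions. *ICML*, 2003.

[ZKT] Z. Zhong, Y. Korolev and M. Thorpe. Large data limits of Laplace learning for Gaussian measure data in infinite dimensions. arXiv:2601.14515.
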